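# A DIRECT PROOF OF THE EULER–WEIERSTRASS CONDITION FOR NONCONVEX DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ioffe's necessary condition for a $W^{1,1}$-local minimum in optimal control of a differential inclusion: the partially convexified Euler inclusion, the maximum principle and the transversality condition hold with common nontrivial multipliers. The assumptions are those of the original theorem. The end point cost is Lipschitz, the end point constraint is closed, and the set valued mapping is measurable, closed and integrably sub-Lipschitz, with possibly nonconvex and unbounded values. The proof applies Ekeland's principle to a least squares residual and obtains approximate multipliers by explicit formulas. No optimality condition for any other dynamic problem is used. We also deduce the companion Hamiltonian theorem for convex valued pseudo-Lipschitz inclusions that satisfy a linear distance estimate or have a Lipschitz selection through the optimal arc.

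## 1. Introduction

Consider a system whose dynamics and Hamiltonian are

$$\dot x\in F(t,x),\qquad H(t,x,p)=\sup\{p\cdot y:\ y\in F(t,x)\}.\tag{1.1}$$

First order necessary conditions attach an adjoint arc $p(\cdot)$ to an optimal trajectory $x_*(\cdot)$. This arc is expected to satisfy the *maximum principle*

$$p(t)\cdot\dot x_*(t)=H(t,x_*(t),p(t))\quad\text{a.e.}\tag{1.2}$$

together with the *Euler inclusion*

$$\dot p(t)\in\operatorname{conv}\{\xi:\ (\xi,p(t))\in N(\operatorname{Graph}F(t,\cdot),(x_*(t),\dot x_*(t)))\}\quad\text{a.e.}\tag{1.3}$$

or the *Hamiltonian inclusion*

$$-\dot p(t)\in\operatorname{conv}\{\zeta:\ (\zeta,\dot x_*(t))\in\partial H(t,x_*(t),p(t))\}\quad\text{a.e.}\tag{1.4}$$

Here $N$ is the limiting normal cone, and $\partial$ is the limiting subdifferential in $(x,p)$.

The subject took its nonsmooth form in the work of Clarke (see [4]). For convex valued $F$, condition (1.3) is due to Smirnov [18] and to Loewen and Rockafellar [14]. Mordukhovich [15] obtained it for bounded nonconvex $F$, but without (1.2). The joint necessity of (1.2) and (1.3) in the nonconvex case is the main theorem of Ioffe [9], stated below as Theorem 1. Vinter and Zheng [20] proved it at the same time under a stronger Lipschitz assumption.

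The proofs known to us have two stages. The first establishes Euler and Weierstrass conditions for a nonconvex Bolza problem with a finite integrand. The second reduces the inclusion to a sequence of such problems by penalization and Ekeland's principle. In [9] the first stage is the theorem of Ioffe and Rockafellar [12], and the second splits into a regular and an irregular case. Vinter and Zheng derive the first stage from Pontriagin's maximum principle; see also the books [19, 2]. Clarke [6, 7] derives it from a quadratic decoupling penalty and a smooth variational principle. Ioffe's later proofs [10, 11] also pass through Bolza problems. The theorems of [6, 10, 11] cover more general hypotheses, which we do not address.

The purpose of this paper is to show that Theorem 1 needs no Bolza stage. We replace the inclusion by the two requirements

$$\dot x(t)\in F(t,u(t)),\qquad u(t)=x(t).$$

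The first is kept as a constraint. The violation of the second, the end point error and the failure to improve the cost are combined into one Euclidean norm. Optimality of $x_*(\cdot)$ keeps this norm positive, so it can be linearized at the point given by Ekeland's principle. The normalized residuals are the multipliers, and the linearized problem separates into finite dimensional problems, one for each $t$. A single passage to the limit finishes the proof. There is no relaxation, no existence theorem for trajectories, no subdifferential calculus for integral functionals and no distinction of cases.

Two of the ingredients are borrowed. The splitting of $x$ from $u$ with a quadratic penalty, and the derivation of both conditions from one pointwise minimum, come from Clarke's decoupling method [5, 6, 7], which is the closest earlier work. Applying Ekeland's principle to a shifted cost also goes back to Clarke [4], and the square root form of that device is standard for smooth control systems (e.g. [13]). What we believe to be new is their combination directly on the graph of $F$. It is made possible by the estimate (4.9), which keeps the multipliers from vanishing, and by a velocity dependent weight, which handles unbounded $F$ without truncation.

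Section 2 contains the statements, and Section 3 lists the standard facts we use. Theorem 1 is proved in Section 4. In Section 5, which is not needed for Theorem 1, we deduce the second principal result of [9].

## 2. Statements of the theorems

We write

- $|x|$ for the Euclidean norm, $B$ for the closed unit ball, and $B(x,\alpha)=x+\alpha B$;
- $\rho(x,D)$ for the distance from $x$ to $D$, and $\alpha^+=\max\{\alpha,0\}$;
- $W^{1,1}$ for the absolutely continuous maps $[0,1]\to\mathbb R^n$, with $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$.

The problem is

$$\text{minimize } l(x(0),x(1))\quad\text{subject to}\quad \dot x(t)\in F(t,x(t))\ \text{a.e.},\quad (x(0),x(1))\in S.\tag{P}$$

An admissible arc $x_*(\cdot)$ is fixed, and the hypotheses are numbered as in [9].

- **(H₁)** $l$ is Lipschitz near $(x_*(0),x_*(1))$.
- **(H₂)** $S\subset\mathbb R^{2n}$ is closed.
- **(H₃)** $\operatorname{Graph}F(t,\cdot)$ is closed for almost every $t$, and the set $\{(t,x,y):y\in F(t,x)\}$ is $\mathcal L\otimes\mathcal B$-measurable.

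Here $\mathcal L$ and $\mathcal B$ are the Lebesgue and Borel $\sigma$-algebras. The measurability in (H₃) holds, in particular, when $F$ is a measurable closed valued mapping of $(t,x)$. Empty values are allowed.

In the next two hypotheses, $\varepsilon>0$ and $\beta>0$ are constants and $k(\cdot)$ is summable. The inclusions are required for almost every $t$ and all $x,x'\in B(x_*(t),\varepsilon)$.

- **(H₄)** $F(t,x)\cap B(\dot x_*(t),\varepsilon)\subset F(t,x')+k(t)|x-x'|B$.
- **(H₅)** $F(t,x)\cap B(\dot x_*(t),\nu)\subset F(t,x')+(k(t)+\beta\nu)|x-x'|B$ for all $\nu\ge0$.

**Theorem 1** ([9, Theorem 1]). *Assume* (H₁)–(H₃) *and* (H₅), *and let $x_*(\cdot)$ be a local minimum in* (P) *with respect to the norm of $W^{1,1}$. Then there are $\lambda\ge0$ and $p(\cdot)\in W^{1,1}$, not both zero, that satisfy* (1.2), (1.3) *and*

$$(p(0),-p(1))\in\lambda\,\partial l(x_*(0),x_*(1))+N(S,(x_*(0),x_*(1))).\tag{2.1}$$

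**Theorem 2** ([9, Theorem 2]). *Assume* (H₁)–(H₄), *and let $F$ be convex valued.*

(a) *Every $p(\cdot)\in W^{1,1}$ that satisfies* (1.3) *also satisfies* (1.2) *and* (1.4).

(b) *Let $x_*(\cdot)$ be a $W^{1,1}$-local minimum in* (P). *Suppose that one of the following holds for almost every $t$ and for $x\in B(x_*(t),\varepsilon)$:*

- (i) *$\rho(\dot x_*(t),F(t,x))\le K|x-x_*(t)|$ with a constant $K>0$;*
- (ii) *$F$ has a Carathéodory selection $y(t,x)$, $k(t)$-Lipschitz in $x$, with $y(t,x_*(t))=\dot x_*(t)$.*

*Then there are $\lambda\ge0$ and $p(\cdot)\in W^{1,1}$, not both zero, that satisfy* (1.2)–(1.4) *and* (2.1).

The signs in (2.1) and (1.4) are those that match the maximum in (1.2). They are the signs obtained in §4.3 and Theorem 4 of [9].

## 3. The apparatus

Let $f$ be a function on $\mathbb R^m$, finite at $y$. A vector $\xi$ is a *Fréchet subgradient* of $f$ at $y$ if $f(y+h)\ge f(y)+\xi\cdot h+o(|h|)$. The set $\partial f(y)$ consists of the limits of Fréchet subgradients at points $y_i\to y$ with $f(y_i)\to f(y)$.

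For a closed set $D$, the cone $N(D,y)$ is the subdifferential of the indicator of $D$. It is also the set of limits of proximal normals at points of $D$ tending to $y$. Here $\xi$ is a *proximal normal* at $y_0$ if, for some $\sigma>0$, we have $\xi\cdot(y-y_0)\le\frac\sigma2|y-y_0|^2$ for all $y\in D$.

Apart from elementary analysis, Theorem 1 requires only the following four facts.

**(F1) Ekeland's principle** [8]. Let $R$ be a nonnegative, finite, lower semicontinuous function on a complete metric space $(Z,d)$. For any $z_0\in Z$ and $\eta>0$ there is a $\bar z$ such that $R(\bar z)+\eta d(\bar z,z_0)\le R(z_0)$ and $R(z)+\eta d(z,\bar z)\ge R(\bar z)$ for all $z$.

**(F2) Measurable selection** [3, Theorems III.22, III.23]. If $A\subset[0,1]\times\mathbb R^m$ is $\mathcal L\otimes\mathcal B$-measurable, then its projection $T$ to $[0,1]$ is measurable, and $A$ contains the graph of a measurable function on $T$.

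**(F3) Fermat's rule** [17, 8.15, 10.10]. Let $D\subset\mathbb R^m$ be closed and let $g$ be Lipschitz near $\bar y\in D$. If $g(y)+\gamma|y-\bar y|$, with $\gamma\ge0$, has a local minimum on $D$ at $\bar y$, then $0\in\partial g(\bar y)+N(D,\bar y)+\gamma B$.

**(F4) Closedness** [17, 6.6, 8.7, 9.13]. If $y_i\to y$, $f(y_i)\to f(y)$ and $\partial f(y_i)\ni\xi_i\to\xi$, then $\xi\in\partial f(y)$. In particular, $N(D,\cdot)$ has a closed graph. Subgradients of a Lipschitz function are bounded by its Lipschitz constant.

One more fact is used in Section 5 only.

**(F5) The gradient formula** [4, Theorem 2.5.1]. If $g$ is Lipschitz near $y$ and $g(y+h)\le g(y)+\xi\cdot h+o(|h|)$, then $\xi$ belongs to Clarke's generalized gradient of $g$ at $y$. Hence $\xi$ is a convex combination of limits of gradients $\nabla g(y_i)$ with $y_i\to y$.

## 4. Proof of Theorem 1

### 4.1. The residual and the multipliers

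Replace $F(t,x)$ by $F(t,x_*(t)+x)-\dot x_*(t)$, and translate $S$ and $l$ accordingly. We may then assume that $x_*\equiv0$ and $l(0,0)=0$. We may also assume that $k\ge1$. Decrease $\varepsilon$ so that $l$ is Lipschitz on $\varepsilon B\times\varepsilon B$ and every admissible arc with $\|x\|_{1,1}\le\varepsilon$ has nonnegative cost.

Put $w(t,v)=k(t)+\beta|v|$. Taking $\nu=|v|$ in (H₅) gives

$$v\in F(t,x),\ \ |x|,|x'|\le\varepsilon\quad\Longrightarrow\quad \exists\,v'\in F(t,x'):\ |v'-v|\le w(t,v)|x-x'|.\tag{4.1}$$

Let $\Gamma(t)=\{(u,v):|u|\le\varepsilon,\ v\in F(t,u)\}$. Denote by $Z$ the set of all $z=(a,b,u,v)\in\mathbb R^n\times\mathbb R^n\times L^1\times L^1$ such that

$$(a,b)\in S,\qquad |a|,|b|\le\varepsilon,\qquad (u(t),v(t))\in\Gamma(t)\ \text{ a.e.}$$

It contains $0$ and is closed, hence complete, for the norm $\|z\|=|a|+|b|+\|u\|_1+\|v\|_1$. To each $z$ we associate the arc $x_z(t)=a+\int_0^t v$.

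Set $W=\|k\|_1+\beta$ and $C=10+2\sqrt W$. Fix $\eta\in(0,1)$ so small that

$$\eta+C\eta^2<\varepsilon,\qquad \beta(C+1)^2\eta\le2.\tag{4.2}$$

Define the residual $R\ge0$ on $Z$ by

$$R(z)^2=\int_0^1 w(t,v)\,|u-x_z|^2\,dt+|b-x_z(1)|^2+\big[(l(a,b)+\eta^2)^+\big]^2 .$$

It is finite, it is lower semicontinuous by Fatou's lemma, and $R(0)=\eta^2$. By (F1) there is a point $\bar z=(\bar a,\bar b,\bar u,\bar v)\in Z$ with

$$\|\bar z\|\le\eta,\qquad r:=R(\bar z)\le\eta^2,\qquad R(z)\ge r-\eta\|z-\bar z\|\quad(z\in Z).\tag{4.3}$$

Write $\bar x=x_{\bar z}$ and $\bar w(t)=w(t,\bar v(t))$. Then $\|\bar x\|_\infty\le\|\bar x\|_{1,1}\le\eta$ and $\int\bar w\le W$.

*We have $r>0$.* Otherwise $\bar u=\bar x$ and $\bar b=\bar x(1)$, so $\bar x$ would be an admissible arc with cost at most $-\eta^2$. We can therefore define

$$\lambda=\frac{(l(\bar a,\bar b)+\eta^2)^+}{r},\qquad q=\frac{\bar x-\bar u}{r},\qquad p(t)=\frac{\bar b-\bar x(1)}{r}-\int_t^1\bar w q\,ds .$$

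By construction,

$$\dot p=\bar wq,\qquad \lambda^2+|p(1)|^2+\int_0^1\bar w|q|^2dt=1.\tag{4.4}$$

The Cauchy–Schwarz inequality then gives $\|p\|_\infty\le1+\sqrt W$.

### 4.2. Reduction to finite dimensional problems

Let $z\to\bar z$ in $Z$, and put $d=\|z-\bar z\|$ and $h=x_z-\bar x$, so that $\|h\|_\infty\le d$. The functions $w(\cdot,v(\cdot))$ tend to $\bar w$ in $L^1$, while $u$ stays bounded and tends to $\bar u$ in measure. Hence $w(\cdot,v)(\bar x-u)\to r\dot p$ in $L^1$. Expanding the three squares in $R^2$, we get

$$\begin{aligned}
\int w(t,v)|u-x_z|^2&=\int w(t,v)|u-\bar x|^2+2r\int\dot p\cdot h+o(d),\\
|b-x_z(1)|^2&=r^2|p(1)|^2+2r\,p(1)\cdot(b-\bar b-h(1))+O(d^2),\\
\big[(l(a,b)+\eta^2)^+\big]^2&\le r^2\lambda^2+2r\lambda\,(l(a,b)-l(\bar a,\bar b))+O(d^2).
\end{aligned}$$

The last line follows from $l(a,b)+\eta^2\le r\lambda+l(a,b)-l(\bar a,\bar b)$. Integration by parts gives

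$$\int\dot p\cdot h-p(1)\cdot h(1)=-p(0)\cdot(a-\bar a)-\int p\cdot(v-\bar v).$$

Adding the three lines, we obtain $R(z)^2-r^2\le2r\,(\Lambda(z)-\Lambda(\bar z))+o(d)$, where

$$\Lambda(z)=\lambda l(a,b)-p(0)\cdot a+p(1)\cdot b+\int_0^1\Big(\frac{w(t,v)}{2r}|u-\bar x|^2-p\cdot v\Big)dt .$$

On the other hand, $R(z)^2-r^2\ge2r(R(z)-r)\ge-2r\eta d$ by (4.3). Consequently,

$$\Lambda(z)+2\eta\|z-\bar z\|\quad\text{has a local minimum on }Z\text{ at }\bar z.\tag{4.5}$$

In this problem the end points and the different instants $t$ are no longer coupled.

Vary $(a,b)$ alone. Since $|\bar a|,|\bar b|<\varepsilon$, (F3) gives

$$(p(0),-p(1))\in\lambda\,\partial l(\bar a,\bar b)+N(S,(\bar a,\bar b))+4\eta B.\tag{4.6}$$

Now vary $(u,v)$. We claim that, for almost every $t$, the pair $(\bar u(t),\bar v(t))$ minimizes over the whole of $\Gamma(t)$ the function

$$\varphi_t(u,v)=\frac{w(t,v)}{2r}|u-\bar x(t)|^2-p(t)\cdot v+2\eta\big(|u-\bar u(t)|+|v-\bar v(t)|\big).\tag{4.7}$$

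If not, (F2) provides a measurable pair $(u(t),v(t))\in\Gamma(t)$ with a strictly smaller value of $\varphi_t$ on a set of positive measure. Choose a subset $E$ of positive measure on which $v$ is bounded, and replace $(\bar u,\bar v)$ by $(u,v)$ on $E$. This strictly decreases the functional in (4.5). The new point belongs to $Z$, and it is as close to $\bar z$ as we wish if $E$ is taken small. This contradicts (4.5) and proves the claim.

### 4.3. Consequences of the pointwise minimum

Fix a $t$ for which the claim holds, and omit it from the notation. Comparing $(\bar u,\bar v)$ with the points $(\bar x,v)\in\Gamma(t)$ gives

$$\frac r2\,\bar w|q|^2+p\cdot(v-\bar v)\le2\eta\,(r|q|+|v-\bar v|)\qquad\text{for all }v\in F(t,\bar x).\tag{4.8}$$

This is an approximate maximum principle, and it also bounds $q$. Indeed, $\bar v\in F(t,\bar u)$, so (4.1) provides a $v\in F(t,\bar x)$ with $|v-\bar v|\le r\bar w|q|$. As $\bar w\ge1$, inequality (4.8) for this $v$ yields $\frac r2\bar w|q|^2\le r\bar w|q|\,(|p|+4\eta)$. Thus

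$$|q|\le2|p|+8\eta\le C.\tag{4.9}$$

In particular, $|\bar u-\bar x|\le Cr$, and $|\bar u|<\varepsilon$ by (4.2). So $\Gamma(t)$ coincides with $\operatorname{Graph}F(t,\cdot)$ near $(\bar u,\bar v)$. Moreover, if $|u-\bar u|\le r$, then by (4.2) and (4.3)

$$\frac{w(t,v)-\bar w}{2r}|u-\bar x|^2\le\frac\beta2(C+1)^2r\,|v-\bar v|\le\eta|v-\bar v|.$$

Therefore the function

$$\frac{\bar w}{2r}|u-\bar x|^2-p\cdot v+3\eta(|u-\bar u|+|v-\bar v|)$$

majorizes $\varphi_t$ near $(\bar u,\bar v)$ and equals it at that point. It therefore has a local minimum there on the graph. The gradient of its smooth part at $(\bar u,\bar v)$ is $-(\bar wq,p)=-(\dot p,p)$, and (F3) gives

$$(\dot p,p)\in N(\operatorname{Graph}F(t,\cdot),(\bar u,\bar v))+6\eta B.\tag{4.10}$$

### 4.4. Passage to the limit

Take $\eta=\eta_i=2^{-i}$ for all large $i$, and denote the objects constructed above by $z_i,u_i,v_i,x_i,\lambda_i,p_i$. Since $\sum\|z_i\|<\infty$, the function $\sum(|u_i|+|v_i|)$ is summable. Hence $(u_i(t),v_i(t))\to(0,0)$ almost everywhere. By (4.4) and (4.9), all the $|\dot p_i|$ are bounded by the single summable function $C(k+\beta\sum_j|v_j|)$.

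By the Arzelà–Ascoli theorem we may pass to a subsequence along which $\lambda_i\to\lambda\ge0$ and $p_i\to p$ uniformly. The common bound on the derivatives shows that $p\in W^{1,1}$.

*Nontriviality.* By (4.4) and (4.9),

$$1\le\lambda_i^2+\|p_i\|_\infty^2+W(2\|p_i\|_\infty+8\eta_i)^2.$$

In the limit, $1\le\lambda^2+(1+4W)\|p\|_\infty^2$.

*Transversality.* Condition (2.1) follows from (4.6) and (F4).

*The maximum principle.* Fix a $t$ outside the countably many exceptional null sets, and let $y\in F(t,0)$. By (4.1) there are $y_i\in F(t,x_i(t))$ with $y_i\to y$. By (4.8) and (4.9),

$$p_i(t)\cdot(y_i-v_i(t))\le2\eta_i\,(C\eta_i^2+|y_i-v_i(t)|).$$

Hence $p(t)\cdot y\le0$, which is (1.2).

*The Euler inclusion.* For almost every $t$, the set $Q(t)$ of cluster points of $(\dot p_i(t))$ is nonempty and compact. By (4.10) and (F4),

$$(\xi,p(t))\in N(\operatorname{Graph}F(t,\cdot),(0,0))\qquad\text{for all }\xi\in Q(t).$$

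For any $e\in\mathbb R^n$ and any interval $I\subset[0,1]$, uniform convergence and Fatou's lemma give

$$\int_Ie\cdot\dot p\,dt=\lim_i\int_Ie\cdot\dot p_i\,dt\le\int_I\limsup_i\,e\cdot\dot p_i\,dt=\int_I\max_{\xi\in Q(t)}e\cdot\xi\,dt.$$

So for almost every $t$ we have $e\cdot\dot p(t)\le\max_{\xi\in Q(t)}e\cdot\xi$ for all rational $e$. Since $\operatorname{conv}Q(t)$ is compact, it contains $\dot p(t)$. This is (1.3), and Theorem 1 is proved. ∎

## 5. Convex valued inclusions. Proof of Theorem 2

We again assume that $x_*\equiv0$ and $k\ge1$.

### 5.1. The Hamiltonian inclusion

The argument for (a) is a form of the Moreau–Yosida regularization used by Rockafellar [16]; see also [1]. We include it for completeness and claim no novelty for the method.

Fix $t$ and omit it from the notation. It suffices to show that $(\xi,p)\in N(\operatorname{Graph}F,(0,0))$ implies

$$H(0,p)=0,\qquad -\xi\in\operatorname{conv}\{\zeta:(\zeta,0)\in\partial H(0,p)\}.\tag{5.1}$$

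Suppose first that $(\xi,p)$ is a proximal normal, with constant $\sigma$, at a point $(x_0,y_0)$ of the graph with $|x_0|,|y_0|<\varepsilon$. For $x$ near $x_0$, let $y(x)$ be the unique maximizer on $F(x)$ of

$$\phi(y)=p\cdot y-\tfrac\sigma2|y-y_0|^2,$$

and put $g(x)=\phi(y(x))$. The proximal inequality gives $y(x_0)=y_0$ and

$$g(x)\le g(x_0)-\xi\cdot(x-x_0)+\tfrac\sigma2|x-x_0|^2.\tag{5.2}$$

By (H₄), $F(x)$ contains points tending to $y_0$ as $x\to x_0$. So $y(x)$ stays bounded, and its cluster points maximize $\phi$ on $F(x_0)$. Thus $y(x)\to y_0$. Applying (H₄) to $y(x)$, we now see that $g$ is Lipschitz near $x_0$ with constant $k(|p|+1)$.

Set $q(x)=\nabla\phi(y(x))$, which tends to $p$ as $x\to x_0$. Since $F(x)$ is convex, $H(x,q(x))=q(x)\cdot y(x)$. In particular, $H(x,q(x))\to p\cdot y_0=H(x_0,p)$. Let

$$\psi(q)=\max_{y\in\mathbb R^n}(\phi(y)-q\cdot y)=(p-q)\cdot y_0+\frac{|p-q|^2}{2\sigma}.$$

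Then $H(x',q')\ge g(x')-\psi(q')$, with equality at $(x,q(x))$, and $\nabla\psi(q(x))=-y(x)$. Hence, whenever $g$ is differentiable at $x$, the pair $(\nabla g(x),y(x))$ is a Fréchet subgradient of $H$ at $(x,q(x))$. By (5.2) and (F5),

$$-\xi\in\operatorname{conv}\{\zeta:\ |\zeta|\le k(|p|+1),\ (\zeta,y_0)\in\partial H(x_0,p)\}.\tag{5.3}$$

In general, $(\xi,p)$ is a limit of proximal normals $(\xi_i,p_i)$ at points $(x_i,y_i)\to(0,0)$, and $H(x_i,p_i)=p_i\cdot y_i\to0$. By (H₄), every $y\in F(0)\cap\varepsilon B$ is a limit of points of $F(x_i)$, so $p\cdot y\le0$. As $F(0)$ is convex and contains $0$, it follows that $H(0,p)=0$. Write each inclusion (5.3) as a convex combination of $n+1$ terms and pass to a subsequence. Then (F4) gives (5.1), and (a) is proved.

Note that $H$ is lower semicontinuous at $(0,p)$, because $H(x,q)\ge-k|x||q|$ for $|x|\le\varepsilon$. So (5.1) also holds if $\partial H$ is defined through the lower closure of $H$, as in [9].

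### 5.2. Necessity

We truncate $F$, in the spirit of [14], so that Theorem 1 applies. In each case we construct a $\delta\in(0,\varepsilon]$ and a mapping $\tilde F\subset F$ that is $4k(t)$-Lipschitz in $x$ on $\delta B$. For $|x|>\delta$ we put $\tilde F(t,x)=\emptyset$. Below, $|x|,|x'|\le\delta$, $s=k(t)|x-x'|$ and $v\in\tilde F(t,x)$.

*Case* (i). Take $\delta=\min\{\varepsilon,\varepsilon/(2K)\}$ and $\tilde F(t,x)=F(t,x)\cap\varepsilon B$. By (H₄) and (i), there are $v',y\in F(t,x')$ with $|v'-v|\le s$ and $|y|\le\varepsilon/2$. Choose $\tau\in[0,1)$ with $(1-\tau)s=\tau\varepsilon/2$, and put $v''=(1-\tau)v'+\tau y\in F(t,x')$. Then

$$|v''|\le(1-\tau)(\varepsilon+s)+\tfrac12\tau\varepsilon=\varepsilon,\qquad |v''-v|\le(1-\tau)s+\tfrac32\tau\varepsilon\le4s.$$

*Case* (ii). Take $\delta=\varepsilon$ and

$$\theta(t,x)=(\varepsilon-k(t)|x|)^+,\qquad \tilde F(t,x)=F(t,x)\cap B(y(t,x),\theta(t,x)).$$

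If $\theta(t,x)=0$, then $v=y(t,x)$ lies within $s$ of $y(t,x')\in\tilde F(t,x')$. Otherwise $|v|\le k(t)|x|+\theta(t,x)=\varepsilon$, and (H₄) gives a $v'\in F(t,x')$ with $|v'-v|\le s$. Then

$$|v'-y(t,x')|\le\theta(t,x)+2s\le\theta(t,x')+3s.$$

Moving $v'$ by at most $3s$ along the segment towards $y(t,x')$, we reach a point of $\tilde F(t,x')$ within $4s$ of $v$.

In both cases $\tilde F$ satisfies (H₃) and (H₅). For almost every $t$, its graph coincides with that of $F(t,\cdot)$ near $(0,0)$. The arc $x_*$ remains a local minimum when $F$ is replaced by $\tilde F$. Theorem 1 therefore gives nontrivial multipliers that satisfy (2.1) and (1.3), the normal cones for $F$ and $\tilde F$ being the same. Part (a) supplies (1.2) and (1.4). ∎
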